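\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{When is the Weibull-domain limit of the functional Hill process Gaussian? An exception at the index $-1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a power tail with extreme value index $-\gamma<0$, and weights satisfying a square summability condition, the rescaled functional Hill process has a limit in which the largest observations keep a fixed share of the variance. Such limits are usually described as non-Gaussian. We decide exactly when they are Gaussian, for every $\gamma>0$ and all real weights satisfying the condition. This never happens if $\gamma\ne1/2$. If $\gamma=1/2$, it happens for the multiples of one explicit sequence of weight functions, and for no others. The first of these gives the identity
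\[
\sqrt{\Gamma_1}-\sum_{j\ge1}\frac{\sqrt{\Gamma_{j+1}}}{4j^2-1}\ \sim\ \mathcal N(0,1/8)
\]
for the arrival times $\Gamma_j$ of a unit Poisson process. For power tails it follows that the Lindeberg condition is necessary for asymptotic normality at every negative index except $-1/2$, where we find the condition that replaces it. We also obtain an endpoint estimator that is asymptotically centered and normal on the whole domain of attraction of index $-1/2$.

\medskip\noindent
\emph{\textbf{Keywords:}} Functional Hill process; Martingale; L-statistics; Weibull domain; Extreme value theory
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent and identically distributed positive random variables. Put $Y_i=\log X_i$, let $G$ be the distribution function of $Y_1$, and let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics. Given a weight function $f$ with $f(0)=0$ and an integer $k=k(n)<n$, the functional Hill process is
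\begin{equation}\label{hill}
T_n(f)=\sum_{j=1}^{k}f(j)\,(Y_{n-j+1,n}-Y_{n-j,n}).
\end{equation}
For $f(j)=j$ it is $k$ times Hill's estimator. We allow arbitrary real weights.

We work in the Weibull domain of attraction $D(G_{-\gamma})$, $\gamma>0$. Recall that $G$ belongs to it if and only if its upper endpoint $y_0$ is finite and
\[
q(u)=y_0-G^{-1}(1-u)
\]
varies regularly at $0$ with index $\gamma$ (de Haan and Ferreira (2006)). We call $q(u)=u^\gamma$ the \emph{pure model}. Throughout, ``normal'' means nondegenerate normal.

In the Fr\'echet and Gumbel domains, D\`eme et al.\ (2012) and Lo and D\`eme (2012) found two regimes, under conditions on the remainder terms. If every term of (\ref{hill}) is negligible, the limit is normal. If $\sum f(j)^2/j^2<\infty$, the limit is a weighted series of independent centered exponential variables. This series is not normal, by the theorem of Cram\'er (1936) that a normal law has only normal or degenerate convolution factors.

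Fall et al.\ (2013) took up the second regime in the Weibull domain. They studied the pure model by a supermartingale argument, for increasing weights, and described the limit as non-Gaussian. Here the terms are dependent, so Cram\'er's theorem does not apply and non-normality needs a proof.

The same question arises for linear combinations of order statistics. For the uniform law, which is the case $\gamma=1$, Hecker (1976) characterized asymptotic normality for arbitrary coefficients. His condition forces the extremes to be negligible. Mason and Shorack (1992) gave necessary and sufficient conditions for general populations and regularly varying scores, and they studied the non-normality of the associated Poisson functionals separately (Mason and Shorack (1991)). Limit laws for linear combinations of extremes were obtained by Viharos (1993). These results suggest that a normal limit always requires negligible extremes. We show that in the pure model this principle is true at every index but one, and we find all its exceptions.

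For $r\ge1$ put
\begin{equation}\label{gr}
g_r(j)=0\quad(0\le j<r),\qquad g_r(j)=\frac{j+r-1}{2j-1}\quad(j\ge r).
\end{equation}
In the pure model, under the square summability condition (K) of Section \ref{sec2}, the centered and rescaled process has a limit $H(f)$. Our results are the following.

\medskip\noindent
(1) If $\gamma=1/2$, then $H(g_r)$ is exactly $\mathcal N(0,1/8)$ for every $r$ (Theorem \ref{exist}).

\medskip\noindent
(2) For any $\gamma>0$ and any real $f$ satisfying (K), the limit $H(f)$ is normal only if $\gamma=1/2$ and $f$ is a multiple of some $g_r$ (Theorem \ref{class}). In particular it is never normal for monotone weights.

\medskip\noindent
(3) In the pure model this gives a necessary and sufficient condition for asymptotic normality with arbitrary weights depending on $n$ (Theorem \ref{lf}). For coefficients that decrease fast enough, the classification extends to the whole Weibull domain without any second order condition (Theorem \ref{domain}).

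\medskip
To our knowledge the exceptional laws and the classification are new. When $\gamma\le1/2$, the largest observations have tails no heavier than Gaussian, so there is no immediate tail obstruction to normality. We instead run the recursion behind the martingale backwards. This is in the spirit of the Hirschman and Widder (1955) inversion of convolution transforms, but our operators do not commute. At $\gamma=1/2$ we use generalized Stieltjes transforms, as Cifarelli and Regazzini (1990) did for Dirichlet means.

Section \ref{sec2} introduces the martingale and two consequences of normality. Section \ref{sec3} contains the classification, and Section \ref{sec4} applies it to order statistics. A short discussion and an appendix with two technical proofs close the paper.

\section{A martingale tool}\label{sec2}

Fix $\gamma>0$, and let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process. The variables $V_j=(\Gamma_j/\Gamma_{j+1})^\gamma$ are independent. We have $V_j=\exp(-\gamma E_j/j)$ with $E_j$ standard exponential, and
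\begin{equation}\label{mom}
\E V_j^m=(1+\gamma m/j)^{-1}.
\end{equation}
Put $S_{j,k}=V_j\cdots V_k$, with $S_{0,k}=0$ and $S_{k+1,k}=1$. For any real function $f$ on $\{0,1,2,\dots\}$, write $\Delta f(j)=f(j)-f(j-1)$ and
\begin{equation}\label{Z}
Z_k=\sum_{j=0}^kf(j)(S_{j+1,k}-S_{j,k})=f(k)-\sum_{j=1}^k\Delta f(j)S_{j,k}.
\end{equation}
Then $Z_0=f(0)$ and
\begin{equation}\label{rec}
Z_k-f(k)=V_k\,(Z_{k-1}-f(k)).
\end{equation}
The first sum in (\ref{Z}) is a random convex combination whose weights have full support in the simplex. Hence the support of $Z_k$ has endpoints $\min_{j\le k}f(j)$ and $\max_{j\le k}f(j)$.

In the pure model with $f(0)=0$, the representation $U_{j,n}=\Gamma_j/\Gamma_{n+1}$ of uniform order statistics gives
\begin{equation}\label{Tstar}
T_n^*(f):=\frac{T_n(f)}{y_0-Y_{n-k,n}}\ =_d\ Z_k .
\end{equation}
Up to a shift of one in the index, this is the reduction of Fall et al.\ (2013).

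Let $\mu_k=\E Z_k$ and $\pi_k=\prod_{j\le k}(1+\gamma/j)^{-1}$, with $\pi_0=1$. Then $k^\gamma\pi_k\to c_\gamma\in(0,\infty)$. Put
\begin{equation}\label{a}
a_k=\frac{f(k)-\mu_{k-1}}{\pi_{k-1}}=\sum_{j=1}^k\frac{\Delta f(j)}{\pi_{j-1}},
\qquad\text{so that}\qquad
\mu_k-\mu_{k-1}=\frac{\gamma\,\pi_{k-1}a_k}{k+\gamma}.
\end{equation}
The map from $f-f(0)$ to $(a_k)$ is a linear bijection. Adding a constant to $f$ adds the same constant to $Z_k$ and leaves $(a_k)$ unchanged.

\begin{theorem}\label{mart}
The sequence $M_k=(Z_k-\mu_k)/\pi_k$ is a martingale. It is bounded in $L^2$ if and only if
\begin{equation}
\sum_{j\ge1}a_j^2/j^2<\infty.\tag{K}
\end{equation}
In that case $k^\gamma(Z_k-\mu_k)$ converges almost surely and in $L^2$ to $H(f)=c_\gamma M_\infty$, which is nondegenerate unless $f$ is constant. If $\sum|\Delta f(j)|j^\gamma<\infty$, then (K) holds and
\begin{equation}\label{series}
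H(f)=\sum_{j\ge1}\Delta f(j)\,(\E\Gamma_j^\gamma-\Gamma_j^\gamma).
\end{equation}
\end{theorem}

\pf{Proof of Theorem \ref{mart}:} Let $\widetilde V_k=(1+\gamma/k)V_k$. It has mean $1$ and variance $v_k=\gamma^2/(k(k+2\gamma))$. By (\ref{rec}),
\begin{equation}\label{Mrec}
M_k=a_k+\widetilde V_k(M_{k-1}-a_k),\qquad M_0=0,
\end{equation}
so $M_k$ is a martingale. The products $\Pi_k=\prod_{j>k}\widetilde V_j$ converge in $L^2$, and $\Pi_k\to1$ in $L^2$. Define
\[
\omega_j=\|(1-\widetilde V_j)\Pi_j\|_2\sim\gamma/j,\qquad \xi_j=(1-\widetilde V_j)\Pi_j/\omega_j,\qquad b_j(f)=\omega_ja_j .
\]
The $\xi_j$ are orthonormal, because $1-\widetilde V_j$ is centered and independent of the later $V_i$. Iterating (\ref{Mrec}) gives
\begin{equation}\label{orth}
M_k\Pi_k=\sum_{j\le k}b_j(f)\,\xi_j .
\end{equation}
Since $M_k$ and $\Pi_k$ are independent, $M_k$ is bounded in $L^2$ exactly when (K) holds, and then $M_\infty=\sum_jb_j(f)\xi_j$.

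Finally, $k^\gamma S_{j,k}\to\Gamma_j^\gamma$ almost surely and in $L^2$, and $\|k^\gamma S_{j,k}\|_2\le Cj^\gamma$. The last assertion now follows from (\ref{Z}) by dominated convergence. \qed

\noindent\textbf{Remark.} The sequence studied by Fall et al.\ (2013) is $W_k=-\pi_kM_k$. For $f(j)=j^\tau$ with $\tau>0$, the numbers $a_k$ have order $k^{\tau+\gamma}$. Thus $\operatorname{Var}W_k\to0$ whenever $\tau<1/2$, and a rescaling is needed to see a nontrivial limit. For these weights (K) holds if and only if $\tau+\gamma<1/2$.

\medskip
The next two lemmas carry information from a normal limit back to a finite index $k$. Put
\[
\chi_k(s)=\big(\E e^{sZ_k}\,\E e^{-sZ_k}\big)^{1/2}.
\]

\begin{lemma}\label{cs}
If (K) holds and $H(f)\sim\mathcal N(0,\sigma^2)$, then for all $k$ and all $\lambda>0$,
\[
\E\chi_k(\lambda\Gamma_{k+1}^\gamma)\le e^{\sigma^2\lambda^2/2}.
\]
\end{lemma}

\pf{Proof:} Let $\mathcal G=\sigma(V_j,\,j>k)$, which is independent of $Z_k$. For $K>k$, the difference $Z_K-S_{k+1,K}Z_k$ is $\mathcal G$-measurable. Letting $K\to\infty$, we see that $\Gamma_{k+1}$ and $H(f)-\Gamma_{k+1}^\gamma Z_k$ are $\mathcal G$-measurable. Hence
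\[
\chi_k(\lambda\Gamma_{k+1}^\gamma)^2=\E(e^{\lambda H(f)}\mid\mathcal G)\;\E(e^{-\lambda H(f)}\mid\mathcal G).
\]
Take square roots and apply the Cauchy--Schwarz inequality. \qed

\begin{lemma}\label{transfer}
Suppose that (K) holds and that $H(f)$ is normal. Put $N_k=M_k/\|M_\infty\|_2$ and write
\[
\psi_k(z)=\E e^{zN_k}=e^{z^2/2}\sum_{m\ge0}\beta_{k,m}\frac{z^m}{\sqrt{m!}}.
\]
For every $\rho\in(0,1)$ there are $\varepsilon,\delta>0$ such that, for all large $k$:
\begin{itemize}
\item[(i)] $|\beta_{k,m}|\le\rho^m$ for $0\le m\le\varepsilon k$;
\item[(ii)] $|\psi_k(z)|\le3\exp(\frac12\re z^2+\rho^2|z|^2)$ for complex $z$ with $|z|\le\delta\sqrt k$;
\item[(iii)] $\psi_k(t)\ge3^{-\pi/\rho}\exp\{(\frac12\cos2\rho-\pi\rho)t^2\}$ for $0\le t\le\delta\sqrt k$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. We also note that, by the Cauchy--Schwarz inequality,
\begin{equation}\label{elem}
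\sum_{m\ge0}x^m/\sqrt{m!}\le\sqrt2\,e^{x^2}\qquad(x\ge0).
\end{equation}

\section{Main Results}\label{sec3}

\begin{theorem}\label{exist}
Let $\gamma=1/2$, $r\ge1$ and $f=g_r$. For every $k\ge r$, the variable $Z_k$ has the $\mathrm{Beta}(k-r+1,\,k+r)$ law. Condition (K) holds, $H(g_r)\sim\mathcal N(0,1/8)$, and
\begin{equation}\label{identity}
\sqrt{\Gamma_r}-(2r-1)\sum_{j\ge r}\frac{\sqrt{\Gamma_{j+1}}}{4j^2-1}\ \sim\ \mathcal N(0,1/8).
\end{equation}
\end{theorem}

\begin{theorem}\label{class}
Let $\gamma>0$, and let $f$ be a real function satisfying (K). Then $H(f)$ is normal if and only if $\gamma=1/2$ and $f=f(0)+c\,g_r$ for some $c\ne0$ and some integer $r\ge1$.
\end{theorem}

\pf{Proof of Theorem \ref{exist}:} For $\gamma=1/2$ and any $f$, put
\[
R_k(\zeta)=\E(\zeta-Z_k)^{-2k-1}
\]
for complex $\zeta$ off the support of $Z_k$. The variable $V_k$ has density $2kv^{2k-1}$ on $(0,1)$, and
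\[
\int_0^1\frac{2kv^{2k-1}\,dv}{(A-vB)^{2k+1}}=\frac1A\Big[\Big(\frac v{A-vB}\Big)^{2k}\Big]_0^1=\frac1{A(A-B)^{2k}}.
\]
Take $A=\zeta-f(k)$ and $B=Z_{k-1}-f(k)$, and use (\ref{rec}). This gives
\begin{equation}\label{R}
R_0(\zeta)=\frac1{\zeta-f(0)},\qquad R_k(\zeta)=\frac{-R_{k-1}'(\zeta)}{(2k-1)(\zeta-f(k))}.
\end{equation}
In particular every $R_k$ is a rational function.

Now let $f=g_r$. We claim that
\[
R_k=\zeta^{-(k+r)}(\zeta-1)^{-(k-r+1)}\qquad(k\ge r-1).
\]
This holds for $k=r-1$, since $Z_{r-1}=0$. If it holds at $k-1$, then
\[
-\frac{R_{k-1}'}{R_{k-1}}=\frac{k+r-1}{\zeta}+\frac{k-r}{\zeta-1}=\frac{(2k-1)(\zeta-g_r(k))}{\zeta(\zeta-1)},
\]
and (\ref{R}) gives it at $k$.

For a $\mathrm{Beta}(a,b)$ variable $\beta$, Euler's integral gives $\E(\zeta-\beta)^{-a-b}=(\zeta-1)^{-a}\zeta^{-b}$. The expansion of $R_k$ at infinity determines the moments of the bounded variable $Z_k$, so $Z_k$ has the stated beta law. The central limit theorem for beta laws then gives $\sqrt k(Z_k-\mu_k)\to_d\mathcal N(0,1/8)$.

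We have $\Delta g_r(r)=1$ and $\Delta g_r(j+1)=-(2r-1)/(4j^2-1)$ for $j\ge r$. Thus (K) and (\ref{series}) hold, and the left side of (\ref{identity}) is $\sum_j\Delta g_r(j)\sqrt{\Gamma_j}$. Its mean is $\lim\sqrt k\,(g_r(k)-\mu_k)=0$, because $\mu_k=(k-r+1)/(2k+1)$. \qed

\pf{Proof of Theorem \ref{class}:} Sufficiency is Theorem \ref{exist}. Suppose that $H(f)\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, so that $f$ is not constant.

Let $\ell>0$ satisfy $2\ell<\sup f-\inf f$. By the description of the support of $Z_k$, there are $k$ and $c>0$ with $\chi_k(s)\ge ce^{\ell s}$ for all $s>0$. Since $\mathbb P(\Gamma_{k+1}>t)\ge e^{-t}$, Lemma \ref{cs} gives
\begin{equation}\label{tail}
\ell\lambda t^\gamma-t\le\sigma^2\lambda^2/2-\log c\qquad(\lambda,t>0).
\end{equation}

\subsection{The case $\gamma>1/2$}

Taking $t=\lambda^2\to\infty$ in (\ref{tail}) gives a contradiction.

\subsection{The case $\gamma<1/2$}

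Normalize $f$ so that $f(0)=0$ and $M_\infty\sim\mathcal N(0,1)$. All $o(\cdot)$ terms refer to $k\to\infty$.

\pf{Step 1: the backward equation.} Given $k$, put $y_j=f(j)/\pi_k$ and $\varphi_j(z)=\E\exp(zZ_j/\pi_k)$. By (\ref{mom}) and (\ref{rec}), the $m$th Taylor coefficient of $e^{-y_jz}\varphi_{j-1}(z)$ is $1+\gamma m/j$ times that of $e^{-y_jz}\varphi_j(z)$. Hence $\varphi_{j-1}=L_j\varphi_j$, where
\[
L_j=1+\frac\gamma j\Big(z\frac d{dz}-y_jz\Big).
\]
Since $\varphi_0=1$, we get
\begin{equation}\label{back}
L_1\cdots L_k\varphi_k=1,\qquad\varphi_k(z)=e^{z\mu_k/\pi_k}\psi_k(z).
\end{equation}

Condition (K) and the Cauchy--Schwarz inequality give $\sum_{j\le k}|a_j|j^{-1-\gamma}=o(k^{1/2-\gamma})$. By (\ref{a}), it follows first that $\mu_k=o(k^{1/2-\gamma})$ and then that $\sum_{j\le k}|f(j)|/j=o(k^{1/2-\gamma})$. Therefore
\begin{equation}\label{small}
\mu_k/\pi_k=o(\sqrt k),\qquad B:=\sum_{j=1}^k\gamma|y_j|/j=o(\sqrt k).
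\end{equation}

\pf{Step 2: replacing $\varphi_k$ by a function with Gaussian decay.} Since $\gamma<1/2$, we can choose
\[
\pi\gamma/2<\theta<\pi/4,
\]
and then $\rho>0$ with $c:=\frac12\cos2\theta-2\rho^2>0$. Take $\varepsilon$ from Lemma \ref{transfer}, and put
\[
\varphi(z)=e^{z\mu_k/\pi_k+z^2/2}\sum_{m\le\varepsilon k}\beta_{k,m}\frac{z^m}{\sqrt{m!}},\qquad\Phi=L_1\cdots L_k\varphi .
\]
By Lemma \ref{transfer}(i), (\ref{elem}) and (\ref{small}), uniformly in $z\in\mathbb C$,
\begin{equation}\label{phib}
|\varphi(z)|\le\exp\{o(k)+\tfrac12\re z^2+2\rho^2|z|^2\}.
\end{equation}
The function $\varphi-\varphi_k$ vanishes at $0$ to an order greater than $\varepsilon k$, and the $L_j$ do not lower this order. By (\ref{back}), the same is true of $\Phi-1$.

Start from the disc of radius $2\sqrt k$, and shrink the radius by $k^{-1/2}$ at each application of an $L_j$. Cauchy's inequality bounds $z\,d/dz$ by $2k$ at each step. For $|z|\le\sqrt k$ we obtain
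\[
|\Phi(z)|\le e^{O(k)}\prod_{j\le k}\Big(1+\frac kj+\frac{2\gamma\sqrt k\,|y_j|}j\Big)\le e^{O(k)}\binom{2k}ke^{2B\sqrt k}=e^{O(k)}.
\]
Schwarz's lemma now gives $|\Phi(i\delta_0\sqrt k)-1|\le e^{Ck}\delta_0^{\varepsilon k}$ for $0<\delta_0<1$, with $C$ independent of $\delta_0$. For a small fixed $\delta_0$, therefore,
\begin{equation}\label{one}
\Phi(i\delta_0\sqrt k)\to1 .
\end{equation}

\pf{Step 3: the same value tends to zero.} For $s=x+i\omega$ with $x\ge2$, let
\[
\widehat\varphi(s)=\int_0^\infty\varphi(it)t^{s-1}dt .
\]
By (\ref{phib}), $|\varphi(z)|\le e^{o(k)-c|z|^2}$ in the sector $|\arg z-\pi/2|\le\theta$. Rotating the path of integration through the angle $\theta\operatorname{sgn}\omega$ gives
\begin{equation}\label{mel}
|\widehat\varphi(s)|\le e^{o(k)-\theta|\omega|}\int_0^\infty e^{-cu^2}u^{x-1}du\le e^{o(k)-\theta|\omega|}\Big(\frac x{2c}\Big)^{x/2}.
\end{equation}
This decay allows us to apply the $L_j$ under the integral in the inversion formula $\varphi(it)=(2\pi)^{-1}\int\widehat\varphi(s)t^{-s}d\omega$. On the axis $z=it$,
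\[
L_jt^{l-s}=\Big(1+\frac{\gamma(l-s)}j\Big)t^{l-s}-\frac{i\gamma y_j}j\,t^{l+1-s}.
\]

Expand $L_1\cdots L_kt^{-s}$ according to the number $l$ of times the second term is chosen. With $m_j=\max(1,|1-\gamma s/j|)$, every other factor has modulus at most $m_j(1+l/j)$. Hence
\[
|L_1\cdots L_kt^{-s}|\le t^{-x}\Big(\prod_{j\le k}m_j\Big)\sum_{l\ge0}\binom{k+l}l\frac{(Bt)^l}{l!}.
\]
For any $\eta\in(0,1)$ we have $\binom{k+l}l\le(1-\eta)^{-k}\eta^{-l}$, so the last sum is at most $(1-\eta)^{-k}e^{Bt/\eta}$. By (\ref{small}) it is $e^{o(k)}$ when $t\le\sqrt k$. The product formula for $\sinh$ gives
\[
\prod_jm_j\le\prod_j\max\Big(1,\frac{\gamma x}j\Big)\prod_j\Big(1+\frac{\gamma^2\omega^2}{j^2}\Big)^{1/2}\le e^{\gamma x+\pi\gamma|\omega|/2}.
\]
As $\theta>\pi\gamma/2$, we can integrate against (\ref{mel}). The result is
\[
|\Phi(it)|\le e^{o(k)}\Big(\frac{e^{2\gamma}x}{2ct^2}\Big)^{x/2}\qquad(0<t\le\sqrt k).
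\]
Take $t=\delta_0\sqrt k$ and $x=2ce^{-2\gamma-1}t^2$. The right side is then $e^{o(k)-x/2}$, which tends to $0$. This contradicts (\ref{one}).

\subsection{The case $\gamma=1/2$}

Normalize $f$ so that $\sigma^2=1/2$. Taking $t=\ell^2\lambda^2/4\to\infty$ in (\ref{tail}) gives $\ell\le1$. Thus
\begin{equation}\label{range}
\sup f-\inf f\le2 .
\end{equation}
By (\ref{a}), (K) and the Cauchy--Schwarz inequality,
\begin{align}
\sum_{j=1}^J|f(j)-\mu_J|&\le\sum_{j=1}^J\big(|f(j)-\mu_{j-1}|+j|\mu_j-\mu_{j-1}|\big)\notag\\
&\le C\sum_{j=1}^J|a_j|j^{-1/2}=o(J).\label{ces}
\end{align}
We use the rational functions $R_k$ of (\ref{R}). The following consequence of Lemma \ref{transfer} is proved in the Appendix.

\begin{lemma}\label{stiel}
Under the present assumptions, for every $\eta\in(0,1)$ there is $w_0\in(0,1/4)$ such that, for each fixed $w\in(0,w_0]$ and all large $J$,
\[
R_J(\mu_J+1/w)\ge w^{2J+1}e^{(1-\eta)w^2J},\qquad|R_J(i/w)|\le w^{2J+1}e^{-(1-\eta)w^2J}.
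\]
\end{lemma}

Given a base point $\zeta_*$, the integrated form of (\ref{R}) is
\begin{equation}\label{int}
R_{j-1}(\zeta)=R_{j-1}(\zeta_*)+(2j-1)\int_\zeta^{\zeta_*}(u-f(j))R_j(u)\,du,
\end{equation}
along any path that avoids $[\inf f,\sup f]$. Define polynomials $P_{k,J}$, $k\le J$, by
\[
P_{J,J}=1,\qquad P_{j-1,J}(\zeta)=(2j-1)\int_\zeta^{\zeta_*}(u-f(j))P_{j,J}(u)\,du .
\]
For fixed $k$ we shall use the estimate $\prod_{j=k+1}^J(2j-1)/(J-k)!=2^{J-k}e^{o(J)}$.

\pf{Step 1: the means converge.} Fix a real $\zeta$ with $0<\zeta-\sup f<1$, and take $\zeta_*=\mu_J+1/w>\zeta$. All terms in (\ref{int}) are positive, and $R_J$ decreases on $[\zeta,\zeta_*]$. Hence
\[
R_0(\zeta)\ge R_J(\zeta_*)P_{0,J}(\zeta).
\]
For $u\ge\zeta$, the logarithms of $u-f(j)$ and $u-\mu_J$ differ by at most $|f(j)-\mu_J|/(\zeta-\sup f)$. By (\ref{ces}), replacing every $f(j)$ by $\mu_J$ in the iterated integral $P_{0,J}$ changes it by a factor $e^{o(J)}$. So
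\[
P_{0,J}(\zeta)=e^{o(J)}\big(w^{-2}-(\zeta-\mu_J)^2\big)^J .
\]
The first bound of Lemma \ref{stiel} now gives
\[
1-w^2(\zeta-\mu_J)^2\le e^{-(1-\eta)w^2}+o(1).
\]
Let $J\to\infty$, $w\to0$, $\eta\to0$ and $\zeta\downarrow\sup f$, in this order. We obtain $\liminf_J(\sup f-\mu_J)\ge1$. Applied to $-f$, the same argument gives $\liminf_J(\mu_J-\inf f)\ge1$.

Together with (\ref{range}), this shows that $\sup f-\inf f=2$ and that $\mu_J$ tends to the midpoint. After adding a constant to $f$ and using (\ref{ces}), we may assume that
\begin{equation}\label{norm}
\sup f=1,\qquad\inf f=-1,\qquad\sum_{j\le J}|f(j)|=o(J).
\end{equation}

\pf{Step 2: the only possible poles are $\pm1$.} Fix $k$, $\eta$ and $w\le w_0$, and now take $\zeta_*=i/w$. Let $\zeta$ be joined to $\zeta_*$ by a polygonal path. For $\varepsilon>0$ we have $|u-f(j)|\le(|u|+\varepsilon)(1+|f(j)|/\varepsilon)$. Writing $P_{k,J}$ as an integral over ordered points of the path, and using (\ref{norm}), we get
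\begin{equation}\label{Pb}
|P_{k,J}(\zeta)|\le e^{o(J)}\Big(2\int(|u|+\varepsilon)\,|du|\Big)^{J-k}.
\end{equation}
The $o(J)$ term does not depend on the path.

Iterating (\ref{int}) gives, for $\zeta$ close to $\zeta_*$,
\begin{equation}\label{taylor}
R_k(\zeta)=\sum_{J\ge k}R_J(\zeta_*)P_{k,J}(\zeta).
\end{equation}
Indeed, the remainder at stage $J$ is at most the right side of (\ref{Pb}), taken along the segment from $\zeta$ to $\zeta_*$, times the supremum of $|R_J|$ on that segment. Since $|R_J(u)|\le|\operatorname{Im}u|^{-2J-1}$, it tends to $0$ if the segment is short.

Let $\Omega$ be the set of points that can be joined to $\zeta_*$ by a polygonal path with
\[
2\int|u|\,|du|<w^{-2}+1-\eta .
\]
This set is open and connected. It contains the disc $|\zeta|^2<1-\eta$, as we see by going from $\zeta_*$ straight to $0$ and then straight to $\zeta$. The second bound of Lemma \ref{stiel} implies $|R_J(\zeta_*)|\le(w^{-2}+1-\eta)^{-J}$ for large $J$. By (\ref{Pb}), the series in (\ref{taylor}) therefore converges locally uniformly on $\Omega$.

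Its sum is analytic on $\Omega$ and agrees near $\zeta_*$ with the rational function $R_k$. So $R_k$ has no pole in $\Omega$. By (\ref{R}) and (\ref{norm}), all poles of $R_k$ lie in $[-1,1]$. Since $\eta$ is arbitrary, they lie in $\{-1,1\}$.

\pf{Step 3: there are no zeros.} Step 2 for $R_0$ gives $f(0)=\pm1$. Changing the sign of $f$ if necessary, take $f(0)=-1$. Let $r$ be the first index with $f(r)\ne-1$. Then
\[
R_r=(\zeta+1)^{-2r}(\zeta-f(r))^{-1},
\]
so $f(r)=1$. By (\ref{R}), the order of each pole increases by at least one at every later step.

Fix $k\ge r$, and let $m_\pm\ge1$ be the orders of the poles of $R_k$ at $\pm1$. Since $R_k\sim\zeta^{-2k-1}$ at infinity, its numerator has degree
\[
d=m_++m_--2k-1\ge0 .
\]
For $\zeta>1$ we have $(2k)!\,R_k(\zeta)=\int_0^\infty e^{-\zeta s}s^{2k}\,\E e^{sZ_k}\,ds$. Partial fractions give
\[
s^{2k}\,\E e^{sZ_k}=e^sp_+(s)+e^{-s}p_-(s),
\]
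with polynomials $p_\pm$ of degrees $m_\pm-1$. By analyticity this holds for all real $s$. Hence, as $s\to\infty$,
\[
\chi_k(s)\sim Ce^ss^{(d-2k-1)/2},\qquad C>0 .
\]
The density of $\sqrt{\Gamma_{k+1}}$ is $2x^{2k+1}e^{-x^2}/k!$. For large $\lambda$, Lemma \ref{cs} therefore gives
\begin{align*}
e^{\lambda^2}\ge\E\chi_k\big(2\lambda\sqrt{\Gamma_{k+1}}\big)
&\ge c\int_\lambda^{\lambda+1}x^{2k+1}e^{2\lambda x-x^2}(\lambda x)^{(d-2k-1)/2}dx\\
&\ge c'\lambda^de^{\lambda^2},
\end{align*}
with $c,c'>0$. Thus $d=0$.

The total order of the poles is therefore $2k+1$ for every $k\ge r$, so each order increases by exactly one at each step. This means that
\[
R_k=(\zeta+1)^{-(k+r)}(\zeta-1)^{-(k-r+1)}\qquad(k\ge r-1).
\]
Substituting in (\ref{R}) gives $f(k)=(2r-1)/(2k-1)$ for $k\ge r$. That is, $f=2g_r-1$. \qed

\section{Application to extreme value theory}\label{sec4}

\subsection{Asymptotic normality for arbitrary weights}

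Let $k=k(n)\to\infty$ with $k<n$. Let $f_n$ be real weights with $f_n(0)=0$, not identically zero on $\{1,\dots,k\}$. Let $u_n\in\ell^2$ be the unit vector in the direction of
\[
(b_1(f_n),\dots,b_k(f_n),0,0,\dots).
\]
In view of (\ref{orth}), the Lindeberg condition takes the form $\|u_n\|_\infty\to0$. For $\gamma=1/2$, let $e_r$ be the unit vector in the direction of $(b_j(g_r))_{j\ge1}$.

\begin{theorem}\label{lf}
In the pure model, $(T_n^*(f_n)-\E T_n^*(f_n))/\sqrt{\operatorname{Var}T_n^*(f_n)}$ converges in law to $\mathcal N(0,1)$ if and only if
\begin{align*}
&\|u_n\|_\infty\to0&&\text{when }\gamma\ne1/2,\\
&\inf_{r\ge1,\ |c|\le1}\|u_n-ce_r\|_\infty\to0&&\text{when }\gamma=1/2.
\end{align*}
\end{theorem}

\pf{Proof of Theorem \ref{lf}:} Let $\mathcal U$ be the set of $u\in\ell^2$ with $\|u\|_2\le1$ for which $\sum u_j\xi_j$ is normal or zero. Every $u\in\ell^2$ equals $(b_j(f))$ for some $f$ satisfying (K). By Theorem \ref{class}, $\mathcal U=\{0\}$ if $\gamma\ne1/2$, and $\mathcal U=\{ce_r:|c|\le1,\ r\ge1\}$ if $\gamma=1/2$.

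For $g_r$ we have $\pi_{j-1}a_j=(2r-1)/(2j-1)$ when $j\ge r$, and $a_j=0$ otherwise. Hence $\|e_r\|_\infty=O(r^{-1/2})$, and $\mathcal U$ is compact in the supremum norm. By passing to subsequences, it suffices to assume that $u_n\to u$ coordinatewise and to show that asymptotic normality is equivalent to
\begin{equation}\label{crit}
u\in\mathcal U\quad\text{and}\quad\|u_n-u\|_\infty\to0 .
\end{equation}

By (\ref{Tstar}) and (\ref{orth}), the standardized statistic may be replaced by $\sum_ju_{n,j}\xi_j$. The variables $\xi_j'=(1-\widetilde V_j)/\sqrt{v_j}$ are independent and standardized. Their fourth moments are bounded, and $\xi_j'\to_dE_1-1$. The differences $\xi_j-\xi_j'$ are orthogonal, and their norms tend to $0$.

Choose $J_n\to\infty$ so slowly that $\sum_{j\le J_n}(u_{n,j}-u_j)^2\to0$. Then, in $L^2$,
\[
\sum_ju_{n,j}\xi_j=\sum_ju_j\xi_j+D_n+o(1),\qquad D_n=\sum_{j>J_n}u_{n,j}\xi_j' .
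\]
The two terms on the right are asymptotically independent, because the first is the $L^2$ limit of its conditional expectations given $V_1,\dots,V_{J_n}$. Also $\operatorname{Var}D_n\to1-\|u\|_2^2$. If (\ref{crit}) holds, Lyapunov's theorem applied to $D_n$ gives the limit $\mathcal N(0,1)$.

Conversely, suppose the limit is $\mathcal N(0,1)$. By Cram\'er's theorem, $u\in\mathcal U$ and every subsequential limit of $D_n$ is normal or degenerate. If $u_{n,j_n}\to c\ne0$ along a subsequence, with $j_n>J_n$, then some such limit has $c(E_1-1)$ as a convolution factor. This is impossible. Hence $\max_{j>J_n}|u_{n,j}|\to0$, and (\ref{crit}) follows. \qed

For example, with $f(j)=j^\tau$ and $\tau>0$, asymptotic normality holds exactly when $\tau+\gamma\ge1/2$. With $\gamma=1/2$ and $f(j)=j/(2j-1)$, it holds although the Lindeberg condition fails. In that case $T_n^*(f)$ has exactly the $\mathrm{Beta}(k,k+1)$ law, so its critical points need no simulation.

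\subsection{The whole domain of attraction}

\begin{theorem}\label{domain}
Let $G\in D(G_{-\gamma})$ with $\gamma>0$, and let $k\to\infty$ with $k/n\to0$.

\smallskip\noindent
(a) Let $(c_j)$ be a nonzero real sequence with $\sum|c_j|j^{\gamma+\varepsilon}<\infty$ for some $\varepsilon>0$. Then
\[
\frac1{q(1/n)}\sum_{j\le k}c_j(y_0-Y_{n-j+1,n})\ \to_d\ \sum_{j\ge1}c_j\Gamma_j^\gamma .
\]
The limit is normal if and only if $\gamma=1/2$ and $(c_j)$ is a multiple of $(\Delta g_r(j))$ for some $r$.

\smallskip\noindent
(b) If $\gamma=1/2$, the estimator
\[
\widehat y_n=Y_{n,n}+\sum_{j=1}^k\frac{Y_{n-j+1,n}-Y_{n-j,n}}{2j-1}
\]
satisfies $(\widehat y_n-y_0)/q(1/n)\to_d\mathcal N(0,1/2)$.
\end{theorem}

\pf{Proof of Theorem \ref{domain}:} We may write $y_0-Y_{n-j+1,n}=q(U_{j,n})$ with $U_{j,n}=\Gamma_j/\Gamma_{n+1}$. Almost surely, $q(U_{j,n})/q(1/n)\to\Gamma_j^\gamma$ for each $j$, and $U_{k+1,n}\to0$. For large $n$ and all $j\le k+1$, Potter's bound (Bingham et al.\ (1987), Theorem 1.5.6) and the monotonicity of $q$ give
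\[
q(U_{j,n})/q(1/n)\le2\max(1,nU_{j,n})^{\gamma+\varepsilon}\le Cj^{\gamma+\varepsilon},
\]
where $C$ is random and finite. Dominated convergence proves the limit in (a). By (\ref{series}), this limit is a constant minus $H(f)$, where $\Delta f(j)=c_j$. Theorem \ref{class} completes the proof of (a).

For (b), summation by parts gives
\[
y_0-\widehat y_n=2q(U_{1,n})-\sum_{j=1}^k\frac{2q(U_{j+1,n})}{4j^2-1}-\frac{q(U_{k+1,n})}{2k+1}.
\]
With $\varepsilon=1/4$, the last term is $O(k^{-1/4})\,q(1/n)$. The conclusion follows from (a) and from (\ref{identity}) with $r=1$. \qed

\section{Remarks and Discussion}

Theorem \ref{domain}(b) shows that Hecker's conclusion about the extremes does not extend from the uniform law to the triangular law. For that population $\widehat y_n$ is an asymptotically normal linear combination of order statistics, and the term carried by the maximum fluctuates on the same scale as the whole statistic. We make no claim of efficiency for $\widehat y_n$. Under further conditions on the tail, the endpoint can be estimated at a rate that is better by a logarithmic factor (Hall (1982)).

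The classification also has a geometric form. The distances from the origin to the points of a homogeneous Poisson process in $\mathbb R^d$ are proportional to $\Gamma_j^{1/d}$. Among linear combinations of these distances with $\sum|c_j|j^{1/d}<\infty$, normal ones exist only in the plane, where they are the multiples of (\ref{identity}).

Theorem \ref{lf} is proved for the pure model, and Theorem \ref{domain} for rapidly decreasing coefficients. Treating slowly decreasing coefficients and general tails together requires conditions on the slowly varying part of $q$, which we have not pursued.

\section{Appendix}

\subsection{Proof of Lemma \ref{transfer}}

Scale $f$ so that $M_\infty\sim\mathcal N(0,1)$ and $N_k=M_k$. Let $h_m$ be the orthonormal Hermite polynomials of the standard normal law. Since $e^{zx-z^2/2}=\sum_mh_m(x)z^m/\sqrt{m!}$, we have $\beta_{k,m}=\E h_m(M_k)$. In particular $\beta_{k,0}=1$.

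\pf{(i)} Fix $m\ge1$ and put $\eta=\rho/2$. On the polynomials of degree at most $m$, use the norm
\[
\Big\|\sum_ic_ih_i\Big\|^2=\sum_i\eta^{2i}c_i^2 .
\]
Then $|\E p(M_\infty)|\le\|p\|$. The identities $h_i'=\sqrt i\,h_{i-1}$ and $xh_i'=ih_i+\sqrt{i(i-1)}\,h_{i-2}$ show that the operator $A_j=(\gamma/j)(x-a_j)\,d/dx$ satisfies
\begin{equation}\label{A}
\|A_j\|\le\frac\gamma j\Big(\frac{2m}{\eta^2}+\frac{|a_j|\sqrt m}\eta\Big).
\end{equation}

Let $Q_jp(x)=\E p(a_j+\widetilde V_j(x-a_j))$ be the transition operator of (\ref{Mrec}). Testing on the powers of $x-a_j$ and using (\ref{mom}), we find
\[
Q_j^{-1}=(1+A_j)e^{-\kappa_jA_j},\qquad\kappa_j=\frac j\gamma\log\Big(1+\frac\gamma j\Big).
\]
Here $0<\kappa_j\le1$ and $1-\kappa_j\le\gamma/j$. If $\|A_j\|\le1$, the power series gives $\|Q_j^{-1}\|\le1+(1-\kappa_j)\|A_j\|+3\|A_j\|^2$. Otherwise we use $\|Q_j^{-1}\|\le e^{2\|A_j\|}$. In both cases
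\[
\|Q_j^{-1}\|\le\exp(\gamma^2/j^2+4\|A_j\|^2).
\]

For $K>k$, put $p_K=Q_K^{-1}\cdots Q_{k+1}^{-1}h_m$. The Markov property gives $\beta_{k,m}=\E p_K(M_K)$. By (\ref{A}),
\begin{equation}\label{pK}
\|p_K\|\le\eta^m\exp\Big\{Cm\Big(\frac mk+\sum_{j>k}\frac{a_j^2}{j^2}\Big)\Big\},
\end{equation}
where $C$ depends only on $\gamma$ and $\eta$.

Along a subsequence, $p_K$ converges to a polynomial $p$. Moreover $M_K=\E(M_\infty\mid V_1,\dots,V_K)$ converges to $M_\infty$ in every $L^s$, $s<\infty$. Hence $\beta_{k,m}=\E p(M_\infty)$, and $|\beta_{k,m}|$ is at most the right side of (\ref{pK}). Take $\varepsilon=(\log2)/(2C)$. By (K), for large $k$ and all $m\le\varepsilon k$ this bound is at most $(2\eta)^m=\rho^m$.

\pf{(ii)} Put $\Theta(z)=e^{-z^2/2}\psi_k(z)$. Jensen's inequality gives $|\psi_k(z)|\le e^{(\re z)^2/2}$, so $|\Theta(z)|\le e^{|z|^2}$. By Cauchy's inequality on the circle of radius $\sqrt m$, the $m$th Taylor coefficient of $\Theta$ has modulus at most $(e/\sqrt m)^m$.

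Take $\delta=\sqrt\varepsilon/(2e)$. For $|z|\le\delta\sqrt k$, the terms with $m>\varepsilon k$ contribute at most $\sum_{m\ge1}2^{-m}=1$. By (i) and (\ref{elem}), the others contribute at most $\sqrt2\,e^{\rho^2|z|^2}$. This proves (ii).

\pf{(iii)} Since $\Theta(0)=1$, the mean of $\log|\Theta|$ on the circle $|z|=t$ is nonnegative. By (ii), $\log|\Theta|\le\Lambda:=\log3+\rho^2t^2$ on that circle. So some point of the arc $|\arg z|\le\rho$ has $\log|\Theta(z)|\ge-\pi\Lambda/\rho$. As $\E N_k=0$, the function $\psi_k$ is nondecreasing on $[0,\infty)$. At that point, therefore,
\[
\psi_k(t)\ge\psi_k(\re z)\ge|\psi_k(z)|\ge\exp\big(\tfrac12t^2\cos2\rho-\pi\Lambda/\rho\big),
\]
which is (iii). \qed

\subsection{Proof of Lemma \ref{stiel}}

Since $H(f)\sim\mathcal N(0,1/2)$, we have $Z_J-\mu_J=s_JN_J$ with $s_J\sim(2J)^{-1/2}$. Take $\rho$ small, to be fixed in terms of $\eta$. Let $\delta$ be given by Lemma \ref{transfer}, and let $w<\min(1/4,\delta/3)$.

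By (\ref{range}), $w|Z_J-\mu_J|<1$. The inequality $(1-x)^{-1}\ge e^x$ and Lemma \ref{transfer}(iii) give
\begin{align*}
w^{-2J-1}R_J(\mu_J+1/w)&\ge\psi_J\big((2J+1)ws_J\big)\\
&\ge\exp\{(\cos2\rho-2\pi\rho+o(1))w^2J\}.
\end{align*}
For small $\rho$ this is the first bound.

Next let $\Gamma$ be a gamma variable of shape $2J+1$, independent of $Z_J$. Then $(1+iwZ_J)^{-2J-1}=\E(e^{-iw\Gamma Z_J}\mid Z_J)$, and so
\[
w^{-2J-1}|R_J(i/w)|\le\E|\psi_J(-iws_J\Gamma)| .
\]
The integrand is at most $1$. For large $J$, the event $|\Gamma/(2J)-1|>\rho$ has probability at most $e^{-c(\rho)J}$, with $c(\rho)>0$. Outside this event, Lemma \ref{transfer}(ii) bounds the integrand by
\[
3\exp\{-(1-2\rho^2)(1-\rho)^2(1+o(1))w^2J\}.
\]
Choose $\rho$ small, and then require also $w_0^2<c(\rho)$. The second bound follows. \qed

\end{document}
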